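# Every symmetric unbiased estimator built from independent samples and their scores is a control functional

Claude

*Autonomous unpublished manuscript*

**Abstract**

Control functionals use the gradient of the log-density to obtain unbiased Monte Carlo estimators that can converge faster than root-n. This paper proves a converse. Consider a symmetric Borel function of n independent samples, their integrand values and their scores, with locally bounded second moment. Suppose it is unbiased for all bounded smooth integrands and all targets whose log-density differs from a reference by a bounded smooth function with bounded gradient. We show that it is a leave-one-out control functional. No linearity or continuity is assumed. Three consequences follow in this model. Firstly, unbiased sub-root-n convergence is possible uniformly over a bounded class of problems if and only if approximate solutions of the Stein equation can be learned uniformly over that class. Secondly, every unbiased estimator remains unbiased with mini-batch scores, and we identify the smallest variance attainable with them. Thirdly, an estimator that is unbiased for every nearly independent reversible Markov chain has a symmetrisation that is a fixed control variate, so it cannot be sub-root-n for two integrands whose difference is non-constant. Two independent chains remove this obstruction.

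*Keywords:* control variates, Stein's method, unbiased estimation, complete class, null Lagrangians

## 1 Introduction

### 1.1 Objective

Suppose that we wish to estimate $\mu=\int f\,d\pi$ and have stored n independent samples $x_i$ from $\pi$, the values $y_i=f(x_i)$ and the scores $u_i=\nabla\log\pi(x_i)$. Oates, Girolami and Chopin (2014), hereafter OGC, proposed to subtract from $y_i$ the "control functional" $\nabla\cdot\phi(x_i)+u_i\cdot\phi(x_i)$, with the vector field $\phi$ fitted on other samples. The result is unbiased. Their Theorem 1 shows that it converges at sub-root-n if the fit is "presistent", meaning that its mean square prediction error tends to zero.

This construction has three ingredients: Stein's identity, held-out data and a consistent regression. The objective of this paper is to determine whether they are necessary. A different, possibly non-linear, use of the scores might conceivably be unbiased and succeed where control functionals fail.

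We show that this does not happen, provided that unbiasedness is required over the non-parametric model of Sec. 2.1 and second moments are locally bounded. The main result, Theorem 1, describes all symmetric unbiased estimators in that model: they are exactly the leave-one-out control functionals. Theorem 2 converts any unbiased estimator into a regression method for the Stein equation, at a polynomial cost in sample size, and so gives a converse to the theorem of OGC. Theorems 3 and 4 address two directions that OGC proposed for future work, estimated scores and Markov chain output.

### 1.2 Comparison with earlier work

Score-based control variates go back to Assaraf and Caffarel (1999) and Mira *et al.* (2013). Since OGC, convergence rates have been obtained for particular constructions (Oates *et al.*, 2019; Barp *et al.*, 2022; Lam and Zhang, 2023); see Liu *et al.* (2026) for a survey. The leave-one-out estimator was proposed by Oates *et al.* (2019). Those results concern specified estimators. We are not aware of an earlier description of all unbiased estimators based on scores.

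The closest results belong to two other literatures.

(I) Halmos (1946) showed that, in a fully non-parametric model, the arithmetic mean is the only symmetric unbiased estimator of a mean. Hoeffding (1977) described the symmetric unbiased estimators of zero when the distribution satisfies finitely many linear constraints, and his answer also has a leave-one-out form. Both arguments use convexity of the model. Our model is not convex, because the score is a deterministic function of the sample. Its members can be mutually singular, and they satisfy infinitely many constraints.

(II) For $n=1$, an unbiased estimator of zero is a null Lagrangian. That null Lagrangians are divergences is classical (Ball *et al.*, 1981), and this fact plays a role in the theory of local scoring rules (Parry *et al.*, 2012). An algebraic analogue for products of smooth local functionals is due to Fredenhagen and Rejzner (2013). Our proofs use two standard devices from the calculus of variations, laminates and pyramid test functions (see e.g. Kinderlehrer and Pedregal, 1991).

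The step that connects (I) and (II) is Lemma 1. It shows that data from any finite mixture of targets, each sample carrying the score of its own component, can be imitated by a single smooth target, even against discontinuous test functions.

### 1.3 Outline of the paper

Sec. 2 states the representation theorem and the converse to presistency. Sec. 3 treats estimated scores and Markov chains, and Sec. 4 discusses the scope of the results. Proofs are in Appendix A.

## 2 Methods

### 2.1 Set-up and notation

Fix a positive, continuously differentiable reference density $\pi_0$ on $\mathbb R^d$, with score $u_0=\nabla\log\pi_0$. Estimators may depend on $\pi_0$. For $B>0$, let $\mathcal P_B$ be the set of pairs $P=(\pi,f)$ such that $\pi=e^g\pi_0$ is a probability density, $f$ and $g$ are infinitely differentiable, and
$$\sup|f|\le B,\qquad \sup|g|\le B,\qquad \sup|\nabla g|\le B .$$
Members of $\mathcal P=\bigcup_B\mathcal P_B$ are called *problems*, and $\mu(P)=\int f\,d\pi$.

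An observation is a point $z=(x,y,u)$ of $\mathcal Z=\mathbb R^d\times\mathbb R\times\mathbb R^d$. We also write $P$ for the law of $(X,f(X),\nabla\log\pi(X))$ when $X\sim\pi$. For a law $\nu$ on $\mathcal Z$ we write $\nu(t)=\int t\,d\nu$, and $\mathbb E_\nu$, $\mathbb V_\nu$ denote mean and variance under independent observations from $\nu$. Throughout, $n\ge2$.

We call $T:\mathcal Z^n\to\mathbb R$ an *unbiased estimator* if it satisfies the following assumptions.

(A1) $T$ is Borel and $\sup_{P\in\mathcal P_B}\mathbb E_P[T^2]<\infty$ for every $B$.

(A2) $\mathbb E_P[T]=\mu(P)$ for every $P\in\mathcal P$.

The symmetrisation $\bar T$ is the average of $T$ over all orderings of the data. Under independent sampling it has the same mean as $T$ and no larger variance. For a sample-splitting estimator, it is the multi-splitting estimator of OGC with all splits used.

### 2.2 Control functionals

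Let $\mathcal S$ be the space of vector fields $\phi\in L^2(\pi_0)^d$ for which $A_0\phi:=\nabla\cdot(\pi_0\phi)/\pi_0$, taken in the weak sense, belongs to $L^2(\pi_0)$. It is a separable Hilbert space under $\|\phi\|^2=\int\{(A_0\phi)^2+|\phi|^2\}\,d\pi_0$. The control functional associated with $\phi$ is
$$\psi_\phi(z):=\nabla\cdot\phi(x)+u\cdot\phi(x)=A_0\phi(x)+(u-u_0(x))\cdot\phi(x).$$
For $P\in\mathcal P_B$,
$$P(\psi_\phi)=0,\qquad P(\psi_\phi^2)\le e^B(1+B^2)\|\phi\|^2. \tag{1}$$
The identity follows by testing the weak divergence against $e^g$ times a sequence of cut-off functions. The inequality is Cauchy–Schwarz.

A *learner* is a Borel map $\hat\phi:\mathcal Z^m\to\mathcal S$ with $\sup_{P\in\mathcal P_B}\mathbb E_P\|\hat\phi\|^2<\infty$ for every $B$. We always use a version of $\psi_{\hat\phi}(z)$ that is jointly Borel in $z$ and the training data. The prediction error of a field is
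$$\sigma_P^2(\phi):=P\big((y-\mu(P)-\psi_\phi)^2\big).$$
The estimator of OGC trains a learner on $m$ observations and averages $y-\psi_{\hat\phi}$ over the other $n-m$. It is unbiased, with variance $\mathbb E_P[\sigma_P^2(\hat\phi)]/(n-m)$.

### 2.3 The representation theorem

Write $\mathcal D_{-i}$ for the data with $z_i$ removed.

**Theorem 1.** *A symmetric Borel function $T:\mathcal Z^n\to\mathbb R$ satisfies (A1) and (A2) if and only if there is a symmetric learner $\hat\phi:\mathcal Z^{n-1}\to\mathcal S$ such that*
$$T=\frac1n\sum_{i=1}^n\Big\{y_i-\psi_{\hat\phi(\mathcal D_{-i})}(z_i)\Big\} \tag{2}$$
*almost surely under every $P\in\mathcal P$. In that case the learner can be chosen so that Eqn. 2 also holds almost surely under $P_1\otimes\cdots\otimes P_n$ for all $P_1,\dots,P_n\in\mathcal P$.*

Thus every unbiased estimator is matched or improved, at every problem and without changing $n$, by a leave-one-out control functional. The learner may depend on the held-in data in any way. The held-out observation can enter only through its integrand value, with coefficient one, and through the first-order Stein operator.

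The identity extends to unbounded smooth $f$ and $g$, because on each ball their observations coincide with those of a member of $\mathcal P$.

### 2.4 Sub-root-n convergence requires presistency

Eqn. 2 does not by itself say that its learner predicts well, since the $n$ terms may cancel. A good learner can nevertheless be extracted from $T$.

**Theorem 2.** *Let $T$ satisfy (A1) and (A2), let $B\ge2$, and put $K=n\sup_{P\in\mathcal P_{B+1}}\mathbb V_P[T]$. For every $M\ge1$ there is a learner $\hat\phi_M$, using $M(n-1)$ observations, such that for all $P\in\mathcal P_B$,*
$$\mathbb E_P[\sigma_P^2(\hat\phi_M)]\le n\,\mathbb V_P[T]+C_B\,\frac{d(K+1)n}{M}. \tag{3}$$
*The constant $C_B$ depends only on $B$.*

For the arithmetic mean, $K\le(B+1)^2$. Suppose that an unbiased estimator has a comparable worst case and achieves $n\mathbb V_P[T]\le\delta\le1$ on some class in $\mathcal P_B$. Then a single learner achieves prediction error $2\delta$ on that class from $O(dn^2/\delta)$ observations. In particular, such an estimator can attain a fixed variance reduction with polynomially many samples in $d$ only if sample splitting can too. The qualitative conclusion needs no bound on $K$.

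**Corollary 1.** *For any $B$ and any class $\mathcal C\subseteq\mathcal P_B$, the following are equivalent.*

*(i) There are unbiased estimators $T_n$ with $\sup_{P\in\mathcal C}n\mathbb V_P[T_n]\to0$.*

*(ii) There are learners $\hat\phi_m$ on $m$ observations with $\sup_{P\in\mathcal C}\mathbb E_P[\sigma_P^2(\hat\phi_m)]\to0$.*

The implication (ii) ⇒ (i) is Theorem 1 of OGC. The converse shows that, for uniform guarantees, their presistency hypothesis cannot be weakened by changing the estimator.

## 3 Applications

### 3.1 Estimated scores

Unbiased estimates of the score arise from mini-batches and from intractable likelihoods (Friel *et al.*, 2016). We consider the mini-batch form. Let $P=(e^g\pi_0,f)\in\mathcal P$ and suppose that $g=\mathbb E_\omega[g_\omega]$. Here $g_\omega(x)$ is jointly measurable and smooth in $x$, with $g_\omega$ and $\nabla g_\omega$ bounded uniformly in $\omega$.

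Each score is replaced by $u_0(x_i)+\nabla g_{\omega_i}(x_i)$, with independent $\omega_i$. Let $\nu$ be the resulting law of an observation, and let $\Sigma(x)$ be the covariance matrix of $\nabla g_\omega(x)$.

**Theorem 3.** *Every symmetric $T$ that satisfies (A1) and (A2) also satisfies $\mathbb E_\nu[T]=\mu(P)$. For each $n$, the infimum of $n\mathbb V_\nu[T]$ over all $T$ satisfying (A1) and (A2) equals*
$$V=\inf_{\phi\in\mathcal S}\Big\{\sigma_P^2(\phi)+\int\phi^T\Sigma\phi\,d\pi\Big\}.$$
*If $\Sigma(x)\succeq cI$ for some $c>0$ and all $x$, then for every non-zero $h\in C_c^\infty(\mathbb R^d)$,*
$$V\ge\frac{\mathrm{Cov}_\pi(f,h)^2}{\mathrm{Var}_\pi(h)+\int\nabla h^T\Sigma^{-1}\nabla h\,d\pi}. \tag{4}$$
*In particular, $V>0$ unless $f$ is constant.*

Unbiasedness therefore transfers automatically to estimated scores, however non-linearly the estimator uses them. Sub-root-n convergence does not survive non-degenerate noise.

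### 3.2 Markov chain output

OGC emphasise that control functionals are a post-processing step, are independent of the sampling scheme, are unbiased and converge at sub-root-n. For a single Markov chain these four properties are incompatible.

An *$\eta$-chain* for $\pi$ is a stationary Markov chain with marginal $\pi$ and transition density $k(x,x')\pi(x')$, where $k$ is symmetric and $|k-1|\le\eta$. For small $\eta$ such a chain is reversible and nearly independent. Independent sampling is the case $k=1$.

**Theorem 4.** *Let $0<\eta<1$.*

*(a) Suppose that $T$ satisfies (A1) and has mean $\mu(P)$ for every $P\in\mathcal P$ and every $\eta$-chain. Then there is one field $\phi\in\mathcal S$, depending on neither the data nor the problem, such that*
$$\bar T=\frac1n\sum_{i=1}^n\{y_i-\psi_\phi(z_i)\}$$
*almost surely under every $P\in\mathcal P$. Consequently, for problems $P=(\pi,f)$ and $P'=(\pi,f')$, under independent sampling,*
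$$\sqrt{\mathbb V_P[T]}+\sqrt{\mathbb V_{P'}[T]}\ \ge\ \sqrt{\mathrm{Var}_\pi(f-f')/n}. \tag{5}$$

*(b) Given two independent $\eta$-chains of length $n$, there is an estimator that, for every $P\in\mathcal P$ and all such chains, is unbiased and has variance $o(1/n)$.*

Part (a) says that arbitrarily weak dependence of unknown form prevents an exactly unbiased estimator from adapting its control variate. Oates *et al.* (2019) obtained sub-root-n rates by splitting one chain. In the present model, exact unbiasedness cannot accompany such a rate, whatever gap is left between the training and evaluation samples. The bias may be very small, and the theorem does not apply to estimators that use knowledge of the transition kernel.

## 4 Discussion

Within the model $\mathcal P$, designing an unbiased post-processing method is the same as choosing a learner. Obtaining uniform sub-root-n convergence is the same as learning to solve the Stein equation.

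The results have limits, each of which suggests a question.

(i) Biased estimators, such as the "simplified" estimator of OGC, are not covered.

(ii) Our data contain no density values, Hessians or derivatives of $f$. Each of these supplies further mean-zero statistics.

(iii) Lemma 1 uses targets with large second derivatives. We do not know whether requiring unbiasedness only for log-concave targets would admit new estimators.

(iv) We do not know whether the quadratic cost in $n$ implied by Eqn. 3 is sharp.

## A Proofs

We use two standard facts about weak* convergence in $L^\infty(\pi_0)$. Firstly, since $\pi_0$ has no atoms, any finite Borel partition of unity is the weak* limit of indicators of Borel partitions. Secondly, tensor products of bounded weak* convergent sequences converge weak*. The second fact is checked on product test functions, whose span is dense in $L^1$.

**Lemma 1.** *Let $\nu$ be a finite mixture of members of $\mathcal P_B$. Let $U:\mathcal Z^n\to\mathbb R^r$ be Borel, with $c:=\sup_{P\in\mathcal P_{B+1}}\mathbb E_P|U|^2<\infty$. Then $\mathbb E_\nu|U|^2\le c$, and $\mathbb E_\nu[U]$ lies in the closure of $\{\mathbb E_P[U]:P\in\mathcal P_{B+1}\}$.*

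*Proof.* Suppose first that $U$ is bounded. Write $\nu=c_1P_1+c_2P_2+\nu'$, where $c_1,c_2>0$ and $P_i=(e^{g_i}\pi_0,f_i)$. We shall replace the first two components by one.

Put $G_i=g_i+\log c_i$, $\chi=G_2-G_1$ and $H(s)=\log(1+e^s)$. Then
$$G_1+H(\chi)=\log(e^{G_1}+e^{G_2}).$$
Choose smooth $\theta_k:\mathbb R\to[0,1]$ that converge weak* to $H'$ and take values in $\{0,1\}$ outside sets $N_k$ whose Lebesgue measure tends to zero. Define
$$G^k=G_1+H(0)+\int_0^{\chi}\theta_k(s)\,ds .$$
Since $\chi$ is bounded, $e^{G^k}\to e^{G_1}+e^{G_2}$ uniformly. Moreover,
$$\nabla G^k=(1-\theta_k(\chi))\nabla g_1+\theta_k(\chi)\nabla g_2 .$$

Let $O=\{\nabla\chi\ne0\}$. By the implicit function theorem, $\chi$ maps absolutely continuous measures on $O$ to absolutely continuous measures on $\mathbb R$. Hence $\theta_k(\chi)\to H'(\chi)$ weak* on $O$, and $\pi_0(O\cap\chi^{-1}N_k)\to0$. Outside $O$ we have $\nabla G^k=\nabla g_1=\nabla g_2$.

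Choose sets $E_k$ that agree with $\{\theta_k(\chi)=1\}$ on $O$ and satisfy $1_{E_k}\to H'(\chi)$ weak* on $O^c$. Choose smooth $\vartheta_k:\mathbb R^d\to[0,1]$ equal to $1_{E_k}$ outside a set of $\pi_0$-measure at most $1/k$. Set $f^k=(1-\vartheta_k)f_1+\vartheta_kf_2$, and let $P^k$ be the problem with integrand $f^k$ and density proportional to $e^{G^k}\pi_0$. For any $\varepsilon>0$, we have $P^k\in\mathcal P_{B+\varepsilon}$ when $k$ is large.

Outside a set of vanishing measure, the observation that $P^k$ attaches to $x$ is *exactly* that of $P_2$ when $x\in E_k$, and that of $P_1$ otherwise. The corresponding densities satisfy
$$e^{G^k}1_{E_k}\to e^{G_2},\qquad e^{G^k}1_{E_k^c}\to e^{G_1}\qquad\text{weak*}.$$
Put $\nu^k=(c_1+c_2)P^k+\nu'$. Up to $o(1)$, the value $\mathbb E_{\nu^k}[U]$ is a finite sum of integrals of fixed bounded functions of $(x_1,\dots,x_n)$ against tensor products of weak* convergent densities. Therefore $\mathbb E_{\nu^k}[U]\to\mathbb E_\nu[U]$. Induction on the number of components, with the increments $\varepsilon$ summing to at most one, proves the closure statement for bounded $U$.

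For general $U$, apply this to $\min(|U|^2,L)$ and let $L\to\infty$ to obtain $\mathbb E_\nu|U|^2\le c$. Replacing $U$ by $U1_{\{|U|\le L\}}$ then changes each expectation under consideration by at most $c/L$. The closure statement follows. □

We record two consequences. Firstly, $P_1\otimes\cdots\otimes P_n\le n^n\nu^{\otimes n}$ when $\nu=n^{-1}\sum_iP_i$. So (A1), and the moment condition on a learner, give uniform second moment bounds under products of different members of $\mathcal P_B$.

Secondly, let $T$ be a symmetric unbiased estimator and define
$$S:=\sum_{i=1}^ny_i-nT .$$
By Lemma 1, $\int S\,d(\sum_ic_iP_i)^{\otimes n}=0$ for all $c_i\ge0$. The coefficient of $c_1\cdots c_n$ gives
$$\int S\,d(P_1\otimes\cdots\otimes P_n)=0\qquad\text{for all }P_1,\dots,P_n\in\mathcal P. \tag{6}$$

Next we construct a linear map from statistics to vector fields. The $2d+1$ *frame problems* have $f=0$ and, up to an additive constant, $g=0$, $g=\sin x_j$ or $g=\cos x_j$. They belong to $\mathcal P_2$. For Borel $t:\mathcal Z\to\mathbb R$, let $t^0$, $t^{s,j}$ and $t^{c,j}$ be the functions of $x$ obtained by evaluating $t$ on their observations. Put
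$$\alpha_t=t^0,\qquad(\beta_t)_j=\cos x_j\,(t^{s,j}-t^0)-\sin x_j\,(t^{c,j}-t^0).$$
If $t=a(x)+(u-u_0(x))\cdot b(x)$ on the frame problems, then $(\alpha_t,\beta_t)=(a,b)$.

Let $\Lambda t\in\mathcal S$ be the field for which $(A_0\Lambda t,\Lambda t)$ is the orthogonal projection of $(\alpha_t,\beta_t)$ onto the closed subspace $\{(A_0\phi,\phi):\phi\in\mathcal S\}$ of $L^2(\pi_0)^{1+d}$. Set $\Lambda t=0$ if $t$ is not square-integrable under all frame problems. Each frame density is at least $e^{-2}\pi_0$, so
$$\|\Lambda t\|^2\le9e^2d\,\max_{P'\text{ frame}}P'(t^2). \tag{7}$$

Call a Borel function $t$ *null* if $P(t)=0$ for all $P\in\mathcal P$ and $\sup_{P\in\mathcal P_B}P(t^2)<\infty$ for all $B$.

**Lemma 2.** *If $t$ is null, then $t=\psi_{\Lambda t}$ almost surely under every $P\in\mathcal P$.*

*Proof.* Write $t_{f,g}(x)=t(x,f(x),u_0(x)+\nabla g(x))$. Then $\int t_{f,g}e^g\,d\pi_0=0$, whether or not $g$ is normalised. By Cauchy–Schwarz and the uniform second moment bound, sets of vanishing measure contribute negligibly to these integrals along any sequence of problems in a fixed $\mathcal P_B$.

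*Step 1: the integrand is irrelevant.* For a Borel set $E$, take smooth $\vartheta_k:\mathbb R^d\to[0,1]$ equal to $1_E$ outside sets of vanishing measure. Compare the integrands $\vartheta_kf$ and $0$, and let $k\to\infty$. This gives $\int_E(t_{f,g}-t_{0,g})e^g\,d\pi_0=0$. Hence $t_{f,g}=t_{0,g}$ almost everywhere.

*Step 2: the dependence on the score is affine.* Let $w_0,\dots,w_d$ be the vertices of a simplex whose interior contains the closed ball about the origin of radius $\max(1,\sup|\nabla g|)$. Put $\tau_j(x)=t(x,0,u_0(x)+w_j)$. These functions are locally square-integrable, since on any ball $w_j$ is the gradient of a bounded smooth function with bounded gradient.

Let $x_*$ be a Lebesgue point of $t_{0,g}$ and of all the $\tau_j$. For $\delta>0$ define
$$g_\delta(x)=\max\Big\{g(x),\ \delta+g(x_*)+\min_jw_j\cdot(x-x_*)\Big\}.$$
By the choice of simplex, $g\le g_\delta\le g+\delta$, and $g_\delta=g$ outside a ball of radius $O(\delta)$ about $x_*$. Up to a null set, $\{g_\delta>g\}$ is the disjoint union of sets $E_j$ on which $\nabla g_\delta=w_j$.

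The kinks of $g_\delta$ lie on finitely many smooth hypersurfaces, because $\nabla g\ne w_j$ everywhere. Replace the maximum and the pairwise minima by smooth versions that are exact when their two arguments differ by at least $\varepsilon$, and whose partial derivatives are non-negative and sum to one. After normalisation, this gives problems in a fixed $\mathcal P_{B'}$. Their log-densities converge uniformly as $\varepsilon\to0$, and their gradients equal $\nabla g_\delta$ outside sets of vanishing measure. So the null identity also holds for $g_\delta$. Subtracting the identity for $g$,
$$\sum_j\int_{E_j}\big(\tau_je^{g_\delta}-t_{0,g}e^g\big)\,d\pi_0=0. \tag{8}$$

Put $v_j=w_j-\nabla g(x_*)$ and $p(\xi)=(1+\min_jv_j\cdot\xi)_+$. As $\delta\to0$, the uniformly bounded sets $(E_j-x_*)/\delta$ converge in measure to the sets $E_j^*$ on which $p>0$ and $\nabla p=v_j$. Dividing Eqn. 8 by $\delta^d$ and taking the limit gives
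$$\sum_j|E_j^*|\,\{\tau_j(x_*)-t_{0,g}(x_*)\}=0.$$
Since $p$ has compact support, we also have $\sum_j|E_j^*|v_j=\int\nabla p=0$. The normalised volumes $|E_j^*|$ are therefore the barycentric coordinates of $\nabla g(x_*)$ in the simplex.

It follows that $t_{0,g}=a+\nabla g\cdot b$ almost everywhere, where $w\mapsto a(x)+w\cdot b(x)$ is the affine function taking the value $\tau_j(x)$ at $w_j$. The same simplex serves for the frame problems, so $(a,b)=(\alpha_t,\beta_t)$. In particular $a$ and $b$ do not depend on $g$.

*Step 3: the divergence.* We now have $\int(\alpha_te^g+\beta_t\cdot\nabla e^g)\,d\pi_0=0$ for every admissible $g$. Take $e^g=1$ and then $e^g=1+\varepsilon h$, with $h\in C_c^\infty$ and $\varepsilon$ small. This yields $\int(\alpha_th+\beta_t\cdot\nabla h)\,d\pi_0=0$, which says that $\alpha_t=A_0\beta_t$. Hence $\Lambda t=\beta_t$ and $t=\psi_{\Lambda t}$. □

*Proof of Theorem 1.* If Eqn. 2 holds, then (A1) and (A2) follow from Eqn. 1 by conditioning on $\mathcal D_{-i}$ in the $i$th term.

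For the converse, let $\nu$ be any finite mixture of problems that gives positive weight to each frame problem. By Eqns. 1 and 7, $\Pi t:=\psi_{\Lambda t}$ defines a bounded operator on $L^2(\nu)$. Put $R=I-\Pi$. By Lemma 2, $Rt=0$ whenever $t$ is null.

We claim that $R^{\otimes n}S=0$ in $L^2(\nu^{\otimes n})$. Fix $k_1,\dots,k_n\in L^2(\nu)$, and let $\lambda_i$ be the signed measure with density $R^*k_i$ with respect to $\nu$. Then $\lambda_i(t)=0$ for every null $t$. We show by induction on $i$ that
$$\int S\,d(\lambda_1\otimes\cdots\otimes\lambda_i\otimes P_{i+1}\otimes\cdots\otimes P_n)=0\qquad\text{for all }P_{i+1},\dots,P_n\in\mathcal P. \tag{9}$$

The case $i=0$ is Eqn. 6. Given Eqn. 9 for some $i<n$, integrate out every variable except $z_{i+1}$. Call the result $t(z_{i+1})$, setting it to zero where the integral is not absolutely convergent. By Cauchy–Schwarz and the second moment bounds for products, $\sup_{P\in\mathcal P_B}P(t^2)<\infty$ for each $B$. By Eqn. 9 and Fubini's theorem, $t$ is null. Thus $\lambda_{i+1}(t)=0$, which completes the induction. The case $i=n$ states that $R^{\otimes n}S$ is orthogonal to every $k_1\otimes\cdots\otimes k_n$, and the claim follows.

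Let $\Pi_i$ denote $\Pi$ acting on the $i$th variable. These operators commute. Differentiating $\prod_j(I-s\Pi_j)$ in $s$ and integrating over $[0,1]$ gives
$$S=(I-R^{\otimes n})S=\sum_{i=1}^n\Pi_iQ_iS,\qquad Q_i:=\int_0^1\prod_{j\ne i}(I-s\Pi_j)\,ds. \tag{10}$$

It remains to obtain a learner that does not depend on $\nu$. For a Borel function $U$ satisfying (A1), define $\Pi_jU$ by applying $\Lambda$ in the $j$th variable and choosing a jointly Borel version of the resulting control functional. Such a version exists by Fubini's theorem and the separability of $\mathcal S$. This definition does not involve $\nu$. By Eqns. 1 and 7, $\Pi_jU$ again satisfies (A1), and it represents the operator $\Pi_j$ for every $\nu$.

Since $Q_1$ is a polynomial in $\Pi_2,\dots,\Pi_n$, this defines one Borel function $Q_1S$, which we may take to be symmetric in $z_2,\dots,z_n$. Set
$$\hat\phi(z_2,\dots,z_n)=\Lambda\big[(Q_1S)(\,\cdot\,,z_2,\dots,z_n)\big].$$
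This is a symmetric learner, by Eqn. 7. By the symmetry of $S$, Eqn. 10 reads $S=\sum_i\psi_{\hat\phi(\mathcal D_{-i})}(z_i)$ almost surely under $\nu^{\otimes n}$. This is Eqn. 2. Any given $P_1,\dots,P_n$ can be included among the components of $\nu$, which proves the final assertion. □

*Proof of Theorem 2.* Symmetrising does not increase variance, so assume that $T$ is symmetric. Let $\mathcal D$ consist of $n-1$ independent observations from $P$, and put $s_P(z)=\mathbb E_P[S(z,\mathcal D)]$. By Eqn. 6, $s_P$ is null. Lemma 2 gives $s_P=\psi_{\Phi_P}$, where
$$\Phi_P:=\Lambda s_P=\mathbb E_P[\Lambda S(\cdot,\mathcal D)].$$
Hence
$$n\{\mathbb E_P[T\mid z_1]-\mu(P)\}=y_1-\mu(P)-\psi_{\Phi_P}(z_1). \tag{11}$$
The variance of $T$ is at least the sum of the variances of its conditional expectations given each $z_i$ (Hoeffding, 1948). Therefore $\sigma_P^2(\Phi_P)\le n\mathbb V_P[T]$.

Take $M$ independent batches $\mathcal D_1,\dots,\mathcal D_M$ of size $n-1$, and define
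$$\hat\phi_M=\frac1M\sum_{l=1}^M\Lambda S(\cdot,\mathcal D_l).$$
This learner has mean $\Phi_P$. By Eqns. 1 and 7,
$$\mathbb E_P[\sigma_P^2(\hat\phi_M)]\le\sigma_P^2(\Phi_P)+\frac{9e^{B+2}(1+B^2)d}{M}\max_{P'\text{ frame}}\int\mathbb V_P[S(z,\mathcal D)]\,P'(dz). \tag{12}$$

Fix a frame problem $P'$ and put $\nu=(1-1/n)P+P'/n$. Let $T_L$ be $T$ clipped to $[-L,L]$; clipping does not increase variance. Applying Lemma 1 to $(T_L,T_L^2)$ and letting $L\to\infty$ shows that $\mathbb V_\nu[T]\le K/n$.

Under $\nu^{\otimes n}$, exactly one observation comes from the component $P'$ with probability $(1-1/n)^{n-1}\ge1/e$. Since $T$ is symmetric,
$$\int\mathbb V_P[T(z,\mathcal D)]\,P'(dz)\le e\,\mathbb V_\nu[T]\le eK/n .$$
Also $\mathbb V_P[\sum_{i\ge2}y_i]\le nB^2$. The integral in Eqn. 12 is thus at most $2n(B^2+eK)$, and Eqn. 3 follows. □

*Proof of Corollary 1.* We may assume $B\ge2$. Given (ii), train on half of the data and average over the rest. Given (i), let $K_n<\infty$ be the constant of Theorem 2 for $T_n$. Choose $n=n(m)\to\infty$ so slowly that $(K_n+1)n/\lfloor m/(n-1)\rfloor\to0$, and apply Eqn. 3 with $M=\lfloor m/(n-1)\rfloor$. □

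*Proof of Theorem 3.* Let $P_\omega$ be the problem with integrand $f$ and density proportional to $e^{g_\omega}\pi_0$. These problems lie in a common $\mathcal P_{B'}$, and $\nu\le C\,\mathbb E_\omega[P_\omega]$ for a constant $C$.

Let $T$ be symmetric. By Theorem 1, Eqn. 2 holds almost surely under $\nu^{\otimes n}$ and under $P'\otimes\nu^{\otimes(n-1)}$ for every problem $P'$. Its terms are square-integrable under these laws. Since $\psi_\phi$ is affine in $u$, we have $\nu(\psi_\phi)=P(\psi_\phi)=0$. Conditioning term by term shows that $\mathbb E_\nu[T]=\mu(P)$ and that $s_\nu(z):=\mathbb E_\nu[S(z,\mathcal D)]$ is null.

By Lemma 2, $s_\nu=\psi_\Phi$ for some $\Phi\in\mathcal S$, almost surely under $\nu$. As in Eqn. 11,
$$n\mathbb V_\nu[T]\ge\nu\big((y-\mu(P)-\psi_\Phi)^2\big)=\sigma_P^2(\Phi)+\int\Phi^T\Sigma\Phi\,d\pi\ge V.$$
Symmetrisation extends the bound to all unbiased $T$, and constant learners approach it.

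Finally, integration by parts gives, for each $\phi\in\mathcal S$,
$$\mathrm{Cov}_\pi(f,h)=P\big((y-\mu(P)-\psi_\phi)(h-\pi(h))\big)-\int\phi\cdot\nabla h\,d\pi .$$
Eqn. 4 follows from Cauchy–Schwarz. A non-constant $f$ has non-zero covariance with some $h\in C_c^\infty$. □

*Proof of Theorem 4.* (a) Independent sampling is an $\eta$-chain, so (A2) holds. For a non-zero finite measure $\alpha$ on $\mathcal Z$, dominated by a multiple of a finite mixture of problems, define
$$F(\alpha)=\alpha(\mathcal Z)^{1-n}\int\bar T\,d\alpha^{\otimes n}.$$
This functional is homogeneous of degree one. We show that it is additive.

Fix a problem $P$ and a partition $E_1,\dots,E_r$ of $\mathbb R^d$ into sets of positive measure. Consider
$$k_\rho(x,x')=1-\rho+\rho\sum_j\frac{1_{E_j}(x)1_{E_j}(x')}{\pi(E_j)} .$$
For small $\rho\ge0$ this defines an $\eta$-chain. The mean of $T$ under the chain is a polynomial in $\rho$, so it equals $\mu(P)$ at $\rho=1$ as well. At $\rho=1$ the chain picks one set $E_j$ and then samples independently within it. Hence $\sum_jF(1_{E_j}P)=\mu(P)$.

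Now let $a_1,\dots,a_r$ be Borel functions on $\mathcal Z$ that are bounded below by a positive constant and sum to one. Weak* approximation by indicators gives $\sum_jF(a_jP)=\mu(P)$. Apply Lemma 1 to the vector with entries $\bar T\prod_ia_j(z_i)$, $a_j(z_1)$ and $y_1$. It follows that
$$\sum_jF(a_j\nu)=\nu(y)\qquad\text{for every finite mixture }\nu. \tag{13}$$

Let $\alpha$ and $\beta$ have densities with respect to $\nu$ that are bounded above and away from zero. By homogeneity we may assume $\alpha+\beta\le\nu/2$. Apply Eqn. 13 to the decompositions $(\alpha,\beta,\nu-\alpha-\beta)$ and $(\alpha+\beta,\nu-\alpha-\beta)$. Subtracting gives $F(\alpha+\beta)=F(\alpha)+F(\beta)$. By continuity, this holds for all non-zero measures with bounded densities with respect to $\nu$.

Take $\nu=(P^0+P)/2$, where $P^0=(\pi_0,0)$, and let $\beta$ be a probability measure with bounded density with respect to $P$. Since $F(P^0)=0$, we have $F((1-s)P^0+s\beta)=sF(\beta)$. Differentiating at $s=0$,
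$$F(\beta)=\beta(t),\qquad t(z):=n\,\mathbb E_{P^0}[\bar T(z,\mathcal D)].$$
As in the proof of Theorem 2, $t=y-\psi_\phi$ almost surely under every problem, with $\phi=\Phi_{P^0}$.

The symmetric function $W=\bar T-n^{-1}\sum_it(z_i)$ therefore integrates to zero against $(aP)^{\otimes n}$ for every bounded $a\ge0$. Take $a=\sum_ic_i1_{A_i}$ and extract the coefficient of $c_1\cdots c_n$. This shows that $W$ integrates to zero over every rectangle $A_1\times\cdots\times A_n$, so $W=0$ almost surely.

In particular $\mathbb V_P[T]\ge\sigma_P^2(\phi)/n$, with the same $\phi$ for $P$ and $P'$. Eqn. 5 is then the triangle inequality in $L^2(\pi)$.

(b) Let $\phi_1=0,\phi_2,\dots$ be smooth compactly supported fields that are $C^1$-dense among such fields supported in each ball. Consider the indices $j\le\log n$ with $\sup|\phi_j|+\sup|A_0\phi_j|\le\log n$, always including $j=1$. Among them, select the field $\hat\phi$ that minimises the sample variance of $y-\psi_{\phi_j}$ along the first chain. Then average $y-\psi_{\hat\phi}$ along the second chain. Independence of the chains and Eqn. 1 give unbiasedness.

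The transition operator of an $\eta$-chain has norm at most $\eta$ on mean-zero functions. The variance of an ergodic average is therefore at most $(1+\eta)/(1-\eta)$ times its value under independence. It follows that the largest error in the sample variances has mean $O(n^{-1/2}\log^3n)$. Hence $\mathbb E[\sigma_P^2(\hat\phi)]\to\inf_j\sigma_P^2(\phi_j)$.

This infimum is zero. Indeed, a function in $L^2(\pi)$ that is orthogonal to every $\nabla\cdot(\pi\phi_j)/\pi$ has zero weak gradient and so is constant. The variance of the estimator is at most $(1+\eta)(1-\eta)^{-1}\mathbb E[\sigma_P^2(\hat\phi)]/n=o(1/n)$. □
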